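# A censoring threshold for composite sparse quantile regression: Polynomial time below it and LWE-hardness above it

Claude

*Autonomous unpublished manuscript*

**Abstract:** Censored regression is a standard application of composite sparse optimization, but its loss is nonconvex and its stationary points can be unrelated to the true signal. We study Powell's model, in which the noise has conditional $\tau$-quantile zero and may depend on the regressors in an unknown way. We show that its computational difficulty changes when the fraction $c$ of censored responses crosses $\tau$, which is one half for the $\ell_1$ loss. First, for $c<\tau$, we give a one-pass polynomial-time algorithm that estimates a signal $\mathbf x^*$ with sparse $W\mathbf x^*$, for any $W$ of full column rank. It requires a growth condition on the noise distribution at its quantile, and second-moment and small-ball conditions on the regressors. For $W=I$, bounded regressors and fixed model constants, its error with $m$ observations is of order $\sqrt{s\ln n/m}$, where $n$ is the dimension and $s$ is the sparsity. Second, we construct models satisfying the same conditions in which $c$ exceeds $\tau$ by an inverse polynomial amount. Powell's estimator solves them with polynomially many observations. Under the learning with errors (LWE) assumption, no polynomial-time algorithm attains even relative error $1/20$ on all of them.

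**Keywords:** censored regression; composite sparsity; nonconvex nonsmooth loss; dual averaging; learning with errors

**Mathematics Subject Classification:** 90C26, 90C15, 62N02, 68Q17

## 1. Introduction

Many signals become sparse only after a linear transformation $W\in\mathbb R^{p\times n}$, such as a difference operator. Their recovery is usually formulated as the composite sparse optimization problem

$$\min_{\mathbf x\in\mathbb R^n}\ f(\mathbf x)+\lambda\|W\mathbf x\|_0. \tag{1.1}$$

For $W=I$ and a nonsmooth convex loss $f$, W. Bian and X. Chen [1] replaced the $\ell_0$ term by the capped-$\ell_1$ penalty $\sum_i\min\{1,|x_i|/\nu\}$ and computed lifted stationary points by smoothing. W. Yang, L. Pan and J. Wan [2] carried this approach over to (1.1). W. Bian et al. [3] recently gave an ADMM for convex losses and $W$ of full row rank.

A main example in [1,2] is censored regression. For a quantile level $\tau\in(0,1)$, its loss is

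$$f(\mathbf x)=\frac1m\sum_{i=1}^m \ell_\tau\big(b_i-\max\{\mathbf a_i^\top\mathbf x,0\}\big),\qquad \ell_\tau(y)=y\,(\tau-\mathbb 1\{y<0\}). \tag{1.2}$$

Up to a factor, $\tau=1/2$ gives the censored $\ell_1$ loss. This loss is treated as convex in [2], but it is not convex. It is constant on the set where all fitted values $\mathbf a_i^\top\mathbf x$ are negative. For instance, if the first regressor is an intercept and $W=I$, then $(-2\nu,0,\dots,0)^\top$ is a local minimizer of the capped-$\ell_1$ problem whatever the responses are. Convergence to a stationary point therefore does not answer the question behind the experiments in [2]: when can the true signal be recovered efficiently?

This question goes back to J. L. Powell [4,5], who studied the model

$$b=\max\{\mathbf a^\top\mathbf x^*+\varepsilon,\,0\}, \tag{1.3}$$

where the conditional $\tau$-quantile of $\varepsilon$ given $\mathbf a$ is zero. He proved that the global minimizer of (1.2) is $\sqrt m$-consistent. P. Müller and S. van de Geer [6] analyzed an $\ell_1$-penalized global minimizer in high dimensions. Descent methods guarantee only local solutions [7], their performance deteriorates under heavy censoring [8], and exact computation uses mixed integer programming [9].

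Tractable alternatives assume more than (1.3). S. Khan and J. L. Powell [10] use a preliminary nonparametric or semiparametric estimate to select observations. V. Chernozhukov and H. Hong [11] require a classifier that selects a subset of the unknown region $\{\mathbf a^\top\mathbf x^*>0\}$. S. Chen [12] uses a linear model over a range of quantiles, and T. Jacobson and H. Zou [13] use Gaussian errors. I. Diakonikolas et al. [14] recover $\mathbf x^*$ when each response is exactly correct with probability above one half and every halfspace through the origin has substantial mass. The last condition excludes an intercept.

In this paper, we show that the computational difficulty of (1.3) has a threshold in the censoring fraction

$$c:=\mathbb P(b=0).$$

- If $c\le\tau-\delta$ and the noise and regressors satisfy Assumptions 2.1 and 2.2, then $\mathbf x^*$ can be estimated in one pass over the data. The cost is polynomial in $1/\delta$ and the other parameters, and the sample size is proportional to the sparsity of $W\mathbf x^*$ (Theorem 3.3).
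- If $c$ may exceed $\tau$ by an inverse polynomial amount, then under the LWE assumption no polynomial-time estimator exists. This holds for correctly specified models in which the regressors are quadratic polynomials of Gaussian variables and Powell's estimator needs only polynomially many observations (Theorem 4.5).

To our knowledge, neither result was known. Our algorithm estimates $\mathbf x^*$; we do not claim that it minimizes (1.1).

Several ingredients come from earlier work. Separating directions built from the observations with positive fitted values appear in [14]. Reweighting by the distance to the current hyperplane comes from learning halfspaces with Massart noise [15,16]. Restarted dual averaging for sparse convex problems is due to [17], building on [18]. Our reduction uses the Gaussian lifting of LWE samples from [19]. It also mixes several periods, as in [20], where hardness for Massart halfspaces is derived from subexponential hardness of LWE. Statistical query lower bounds for a single neuron with Massart noise are given in [21].

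There are two new steps. Proposition 2.5 turns the single inequality $c<\tau$ into a direction of progress where the loss is flat. Lemma 4.2 constructs, from periodic functions, a response whose conditional quantile is exactly a censored quadratic.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $W^\dagger$ for the pseudoinverse of $W$. The letter $C$ denotes absolute constants. Observations are independent copies of $(\mathbf a,b)$. For a point $\mathbf x$ under discussion, we put

$$t=\mathbf a^\top\mathbf x^*,\qquad u=\mathbf a^\top\mathbf x,\qquad q(\mathbf x)=\mathbb P(\mathbf a^\top\mathbf x\ge0).$$

## 2. Separating directions for model (1.3)

This section and the next use three assumptions, with parameters $\kappa,\zeta,\delta\in(0,1]$ and $\sigma\ge0$.

**Assumption 2.1.** Almost surely, for all $y>0$,

$$\mathbb P(\varepsilon\le y\mid\mathbf a)\ge\tau+\kappa\min\{y/\sigma,1\},\qquad \mathbb P(\varepsilon\le -y\mid\mathbf a)\le\tau-\kappa\min\{y/\sigma,1\}.$$

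When $\sigma=0$, the minimum is read as $1$.

**Assumption 2.2.** Every unit vector $\mathbf v$ satisfies $\mathbb E(\mathbf a^\top\mathbf v)^2\le1$ and $\mathbb P(|\mathbf a^\top\mathbf v|<\zeta)\le\delta/16$.

**Assumption 2.3.** The censoring fraction satisfies $c\le\tau-\delta$.

Assumption 2.1 holds if $\varepsilon$ has conditional $\tau$-quantile zero and conditional density at least $\kappa/\sigma$ on $[-\sigma,\sigma]$. It requires no moments, symmetry or independence. The case $\sigma=0$ describes exact measurements mixed with outliers.

To verify Assumption 2.2, one can use the Carbery–Wright inequality [22]. It states that a log-concave random vector $\mathbf z$ and a polynomial $P$ of degree at most $k$ with $\mathbb EP(\mathbf z)^2=1$ satisfy

$$\mathbb P(|P(\mathbf z)|\le\zeta)\le Ck\,\zeta^{1/k}. \tag{2.1}$$

Thus the assumption covers an intercept together with isotropic log-concave regressors. It can fail for discrete regressors; see Remark 4.7.

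Define

$$\rho(y)=|y|\min\{|y|/\sigma,1\}.$$

The ratio $\rho(y)/y$ is nondecreasing for $y>0$. Also, $\rho(y)\le|y|$ and $\rho(\theta y)\ge\theta^2\rho(y)$ for $\theta\in[0,1]$.

For $v\ge0$, let $\psi(v)=\tau-\mathbb 1\{b\le v\}\in[-1,1]$. Since $v\ge 0$, the event $b\le v$ is the event $\varepsilon\le v-t$. Assumption 2.1 therefore gives

$$\mathbb E[\psi(v)\mid\mathbf a]\,(t-v)\ge\kappa\rho(t-v), \tag{2.2}$$

where $v\geq 0$ may depend on $\mathbf a$.

### 2.1. Points with many nonnegative fitted values

The first direction is

$$\mathbf g_1(\mathbf x)=\psi(u)\,\mathbb 1\{u\ge0\}\,\mathbf a .$$

It is the negative gradient of one term of (1.2), away from the kinks.

**Proposition 2.4.** Under Assumptions 2.1 and 2.2, every $\mathbf x$ satisfies

$$\langle\mathbb E\mathbf g_1(\mathbf x),\mathbf x^*-\mathbf x\rangle\ge\kappa\zeta^2\max\{q(\mathbf x)-\delta/16,\,0\}\,\rho(\|\mathbf x-\mathbf x^*\|).$$

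*Proof.* By (2.2), the left side is at least $\kappa\,\mathbb E[\mathbb 1\{u\ge0\}\rho(t-u)]\ge 0$. The event on which $u\ge0$ and $|t-u|\ge\zeta\|\mathbf x-\mathbf x^*\|$ has probability at least $q(\mathbf x)-\delta/16$. On this event, $\rho(t-u)\ge\zeta^2\rho(\|\mathbf x-\mathbf x^*\|)$. □

### 2.2. Points with few nonnegative fitted values

When $q(\mathbf x)$ is small, the first direction may vanish. For $\mathbf x\ne\mathbf 0$, we then use

$$\mathbf g_2(\mathbf x)=\psi(0)\,\omega\,\mathbf a,\qquad \omega=\min\Big\{1,\frac{\zeta\|\mathbf x\|}{|u|}\Big\},$$

with $\omega=1$ if $u=0$. The weight makes $\omega u$ equal to one constant for most observations. Consequently, the component of $\mathbb E\mathbf g_2$ along $\mathbf x$ is governed by $\mathbb E\psi(0)=\tau-c$.

**Proposition 2.5.** Let Assumptions 2.1 and 2.2 hold and let $\mathbf x\ne\mathbf 0$. Then

$$\langle\mathbb E\mathbf g_2(\mathbf x),\mathbf x^*-\mathbf x\rangle\ge-\|\mathbf x\|. \tag{2.3}$$

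If Assumption 2.3 also holds and $q(\mathbf x)\le\delta/4$, then

$$\langle\mathbb E\mathbf g_2(\mathbf x),\mathbf x^*-\mathbf x\rangle\ge\tfrac14\zeta^2\delta^{3/2}\,(\|\mathbf x\|+\|\mathbf x^*\|). \tag{2.4}$$

*Proof.* Put $h=\mathbb E[\psi(0)\mid\mathbf a]$ and $\vartheta=-\omega u/(\zeta\|\mathbf x\|)\in[-1,1]$. By (2.2), $ht\ge0$. Hence

$$\langle\mathbb E\mathbf g_2(\mathbf x),\mathbf x^*-\mathbf x\rangle=\mathbb E\big[\omega|h||t|\big]+\zeta\|\mathbf x\|\,\mathbb E[h\vartheta]. \tag{2.5}$$

Since $|h|\le1$, this proves (2.3).

Now suppose that $\mathbb Eh=\tau-c\ge\delta$ and $q(\mathbf x)\le\delta/4$. We have $\vartheta=1$ unless $u>-\zeta\|\mathbf x\|$, and this event has probability at most $\delta/4+\delta/16$. Therefore

$$\mathbb E[h\vartheta]\ge\delta-2\Big(\frac\delta4+\frac\delta{16}\Big)\ge\frac\delta4 .$$

For the first term of (2.5), consider the event

$$\mathcal E=\big\{|t|\ge\zeta\|\mathbf x^*\|,\ |u|\le2\|\mathbf x\|/\sqrt\delta\big\}.$$

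By Assumption 2.2 and Markov's inequality, its complement has probability at most $\delta/16+\delta/4\le\delta/2$. Thus $\mathbb E[|h|\mathbb 1_{\mathcal E}]\ge\delta/2$. On $\mathcal E$ we have $\omega\ge\zeta\sqrt\delta/2$, so

$$\mathbb E\big[\omega|h||t|\big]\ge\tfrac14\zeta^2\delta^{3/2}\|\mathbf x^*\|.$$

Substituting both estimates in (2.5) gives (2.4). □

## 3. Switching dual averaging algorithm (SDA)

By Section 2, at every $\mathbf x\ne\mathbf x^*$ one of the two mean directions points toward $\mathbf x^*$, and $q(\mathbf x)$ tells us which. This property replaces convexity in the analysis below.

Throughout this section, Assumptions 2.1–2.3 hold. The matrix $W$ has full column rank and $p\ge3$ rows, and it is scaled so that $\|W\|\le1$. Besides $\tau,\kappa,\zeta,\delta,\sigma$, the algorithm is given $s\ge1$, $B\ge1$ and $R>0$ such that

$$\|W\mathbf x^*\|_0\le s,\qquad \mathbb E\|(W^\dagger)^\top\mathbf a\|_\infty^2\le B^2,\qquad\|\mathbf x^*\|\le R. \tag{3.1}$$

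We set

$$\gamma=\frac{\kappa\zeta^2\delta^{3/2}}{32},\qquad\gamma_0=\frac{\gamma}{7200},\qquad M=\big\lceil128\,\delta^{-2}\ln(1/\gamma_0)\big\rceil,\qquad\theta=1+\frac1{\ln p}.$$

### 3.1. The search direction

Given a point $\mathbf x$ and a radius $r>0$, draw $M+1$ new observations. Count how many of the first $M$ satisfy $\mathbf a^\top\mathbf x\ge0$, and use the last one to form

$$\mathbf g(\mathbf x,r)=\begin{cases}\mathbf g_1(\mathbf x)&\text{if the count is at least }3\delta M/16,\\[2pt] \min\{1,\rho(r)/\|\mathbf x\|\}\,\mathbf g_2(\mathbf x)&\text{otherwise.}\end{cases} \tag{3.2}$$

At $\mathbf x=\mathbf 0$ the first case always occurs. In both cases, $\mathbf g(\mathbf x,r)$ is the last regressor multiplied by a number in $[-1,1]$.

**Lemma 3.1.** If $D:=\|\mathbf x-\mathbf x^*\|\le2r$, then

$$\langle\mathbb E\mathbf g(\mathbf x,r),\mathbf x^*-\mathbf x\rangle\ge\gamma\rho(D)-\gamma_0\rho(r).$$

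*Proof.* Let $P_1$ be the probability of the first case of (3.2). By independence, the left side equals $P_1\Delta_1+(1-P_1)\Delta_2$, where $\Delta_1$ and $\Delta_2$ are the expected inner products in the two cases. The second term is absent if $\mathbf x=\mathbf 0$.

Proposition 2.4 gives $\Delta_1\ge0$, and $\Delta_1\ge2\gamma\rho(D)$ if $q(\mathbf x)\ge\delta/8$. Inequality (2.3) gives $\Delta_2\ge-\rho(r)$. If $q(\mathbf x)\le\delta/4$, then (2.4) and $\rho(D)\le\min\{D,4\rho(r)\}$ give

$$\Delta_2\ge\tfrac14\zeta^2\delta^{3/2}\min\{D,\rho(r)\}\ge2\gamma\rho(D).$$

These bounds prove the lemma when $\delta/8\le q(\mathbf x)\le\delta/4$. If $q(\mathbf x)<\delta/8$, Hoeffding's inequality gives $P_1\le\exp(-M\delta^2/128)\le\gamma_0$. If $q(\mathbf x)>\delta/4$, it gives $1-P_1\le\gamma_0$. Since $\gamma_0\le1/2$, the lemma follows in these cases too. □

### 3.2. The algorithm

Each stage halves the distance bound. The subproblems are convex, and inexact solutions suffice.

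---

**Algorithm 1** Switching Dual Averaging (SDA) algorithm

**Require:** An accuracy $r_*\in(0,R)$ and a failure probability $\alpha\in(0,1)$. Set $\mathbf y^0=\mathbf 0$ and $J=\lceil\log_2(R/r_*)\rceil$.

**for** $j=0,\dots,J-1$ **do**

**Step 1.** Set $r=2^{-j}R$, $X=\{\mathbf x:\|\mathbf x-\mathbf y^j\|\le r\}$ and

$$T=\Big\lceil\frac{225\,sB^2r^2\ln p}{\gamma_0^2\rho(r)^2}\Big\rceil,\qquad\eta=\frac{5r}{3B}\sqrt{\frac{s\ln p}{T}},\qquad N=\Big\lceil8\ln\frac{2(J-j)^2}{\alpha}\Big\rceil .$$

Find $\mathbf x^0\in X$ with $\|W\mathbf x^0\|_1\le\min_{\mathbf x\in X}\|W\mathbf x\|_1+\sqrt s\,r$.

**Step 2.** Perform $N$ independent runs. In each run, for $k=1,\dots,T$:

2a) Compute $\mathbf x^k\in X$ within distance $\gamma_0\rho(r)$ of the minimizer $\hat{\mathbf x}^k$ over $X$ of

$$G_k(\mathbf x)=\frac{\ln p}{2}\,\|W(\mathbf x-\mathbf x^0)\|_\theta^2-\eta\sum_{1\le i<k}\langle\mathbf g^i,\mathbf x\rangle .$$

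2b) Compute $\mathbf g^k=\mathbf g(\mathbf x^k,r)$ from new observations.

The result of the run is $\bar{\mathbf x}=T^{-1}\sum_{k=1}^T\mathbf x^k$.

**Step 3.** Let $\mathbf y^{j+1}$ be a result that lies within distance $r/3$ of more than $N/2$ of the results. If there is none, set $\mathbf y^{j+1}=\mathbf y^j$.

**end for**

**Output:** $\mathbf y^J$.

---

### 3.3. Convergence analysis

**Lemma 3.2.** If $\mathbf x^*\in X$, then the result of each run satisfies $\mathbb E\|\bar{\mathbf x}-\mathbf x^*\|\le r/24$.

*Proof.* Let $I$ be the support of $W\mathbf x^*$ and let $\mathbf d=W(\mathbf x^0-\mathbf x^*)$. Step 1 gives $\|W\mathbf x^0\|_1\le\|W\mathbf x^*\|_1+\sqrt s\,r$, so $\|\mathbf d_{I^c}\|_1\le\|\mathbf d_I\|_1+\sqrt s\,r$. Since $\|\mathbf d_I\|_1\le2\sqrt s\,r$, we obtain

$$\|\mathbf d\|_\theta\le\|\mathbf d\|_1\le5\sqrt s\,r. \tag{3.3}$$

For $\theta\in(1,2]$, the function $\frac12\|\cdot\|_\theta^2$ is $(\theta-1)$-strongly convex with respect to $\|\cdot\|_\theta$ [23]. Hence $G_k$ is $1$-strongly convex with respect to the norm $\mathbf v\mapsto\|W\mathbf v\|_\theta$.

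Let $\mathbf a^k$ be the regressor used in $\mathbf g^k$, and put $L_k=3\|(W^\dagger)^\top\mathbf a^k\|_\infty$. Since $W^\dagger W=I$ and $\|\cdot\|_1\le p^{1-1/\theta}\|\cdot\|_\theta\le3\|\cdot\|_\theta$ on $\mathbb R^p$, we have $|\langle\mathbf g^k,\mathbf v\rangle|\le L_k\|W\mathbf v\|_\theta$ for all $\mathbf v$.

Write $V_k=G_k(\hat{\mathbf x}^k)$ and take $\mathbf v=\hat{\mathbf x}^{k+1}-\hat{\mathbf x}^k$. Strong convexity yields

$$V_{k+1}\ge V_k+\tfrac12\|W\mathbf v\|_\theta^2-\eta\langle\mathbf g^k,\hat{\mathbf x}^k+\mathbf v\rangle\ge V_k-\eta\langle\mathbf g^k,\hat{\mathbf x}^k\rangle-\tfrac12\eta^2L_k^2 .$$

Sum over $k$ and use $V_1=0$ and $V_{T+1}\le G_{T+1}(\mathbf x^*)$. Together with (3.1) and (3.3), this gives

$$\mathbb E\sum_{k=1}^T\langle\mathbf g^k,\mathbf x^*-\hat{\mathbf x}^k\rangle\le\frac{25\,sr^2\ln p}{2\eta}+\frac{9\eta TB^2}{2}=15Br\sqrt{sT\ln p}\le T\gamma_0\rho(r). \tag{3.4}$$

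Both $\mathbf x^k$ and $\hat{\mathbf x}^k$ are determined by earlier observations, and $D_k:=\|\mathbf x^k-\mathbf x^*\|\le2r$. The conditional mean of $\mathbf g^k$ has Euclidean norm at most $1$, because $\mathbb E|\mathbf a^\top\mathbf v|\le\|\mathbf v\|$. Lemma 3.1 and the tolerance in Step 2a) therefore imply

$$\mathbb E\langle\mathbf g^k,\mathbf x^*-\hat{\mathbf x}^k\rangle\ge\gamma\,\mathbb E\rho(D_k)-2\gamma_0\rho(r).$$

Combining this with (3.4), we get

$$\frac1T\sum_{k=1}^T\mathbb E\rho(D_k)\le\frac{3\gamma_0}{\gamma}\rho(r)=\frac{\rho(r)}{2400}.$$

If $D\ge r/60$, then $\rho(D)/D\ge\rho(r)/(60r)$. Thus $D\le r/60+60r\rho(D)/\rho(r)$ for every $D\ge0$. By convexity of the norm,

$$\mathbb E\|\bar{\mathbf x}-\mathbf x^*\|\le\frac r{60}+\frac r{40}=\frac r{24}.\qquad\square$$

**Theorem 3.3.** Suppose that Assumptions 2.1–2.3 and (3.1) hold, with $W$ of full column rank, $\|W\|\le1$ and $p\ge3$. With probability at least $1-\alpha$, the output of Algorithm 1 satisfies $\|\mathbf y^J-\mathbf x^*\|\le r_*$. Each observation is read once, and the number of observations is at most

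$$C\,\frac{\ln\frac{2}{\kappa\zeta\delta}}{\kappa^2\zeta^4\delta^5}\;sB^2\ln p\,\Big(\frac{\sigma^2}{r_*^2}\ln\frac2\alpha+J\ln\frac{2J}{\alpha}\Big),\qquad J=\lceil\log_2(R/r_*)\rceil. \tag{3.5}$$

*Proof.* We have $\|\mathbf y^0-\mathbf x^*\|\le R$. Condition on the stages before $j$ and suppose that $\|\mathbf y^j-\mathbf x^*\|\le r=2^{-j}R$.

Call a run good if its result is within $r/6$ of $\mathbf x^*$. By Lemma 3.2 and Markov's inequality, each run is good with probability at least $3/4$. By Hoeffding's inequality, more than half of the runs are good, except with probability at most $e^{-N/8}\le\alpha/(2(J-j)^2)$.

In that event every good result qualifies in Step 3, and every qualifying result is within $r/3$ of a good one. Hence $\|\mathbf y^{j+1}-\mathbf x^*\|\le r/2$. The failure probabilities sum to less than $\alpha$, and $2^{-J}R\le r_*$.

Stage $j$ uses $(M+1)NT$ observations. Put $i=J-j$, so that $r>2^{i-1}r_*$. Since $r/\rho(r)=\max\{1,\sigma/r\}$, we have

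$$T\le C\gamma^{-2}sB^2\ln p\,\big(1+4^{-i}\sigma^2/r_*^2\big),\qquad N\le C\ln(2i/\alpha).$$

Summing over $i=1,\dots,J$ gives (3.5). □

Each subproblem minimizes an explicit convex function over a Euclidean ball to a stated tolerance, so the ellipsoid method solves it in polynomial time. The total number of arithmetic operations is therefore polynomial in (3.5) and the input size.

**Remark 3.4.** Fix $\kappa,\zeta,\delta$ and $\alpha$.

- For $W=I$ and bounded regressors, the error is $O(\sigma\sqrt{s\ln n/m})$ once the first term of (3.5) dominates. For $s\le\sqrt n$, this is the minimax order for uncensored sparse regression with Gaussian noise [24].
- For general $W$ and sub-Gaussian regressors, one can take $B^2=O(\ln p/\sigma_{\min}(W)^2)$.
- If $\sigma=0$, the sample size depends on the accuracy only through $J\ln(2J)$.
- If the nonzero entries of $W\mathbf x^*$ have modulus at least $\nu$ and $r_*<\nu/2$, then thresholding $W\mathbf y^J$ at $\nu/2$ recovers the support exactly, with probability at least $1-\alpha$.

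**Remark 3.5.** Assumption 2.3 can be replaced by either of two conditions.

(i) We have $q(\mathbf x)>\delta/4$ for every $\mathbf x$. Then the proof of Lemma 3.1 never uses (2.4). This covers the centered Gaussian regressors in Example 4.2 of [2].

(ii) We know a set $\mathcal S$ with $\mathbb E[\psi(0)\mathbb 1_{\mathcal S}(\mathbf a)]\ge\delta$. Multiply $\mathbf g_2$ by $\mathbb 1_{\mathcal S}(\mathbf a)$. The proof of Proposition 2.5 then applies with $h\mathbb 1_{\mathcal S}$ in place of $h$. Thus a subpopulation whose average censoring is below $\tau$ suffices. In contrast to [11], it need not lie inside $\{t>0\}$.

## 4. Hardness above the threshold

In this section $\tau\in(0,1)$ is a fixed rational number and $W=I$. Algorithms receive real numbers to polynomially many bits. At that precision, the one-dimensional distributions in our reduction can be sampled with exponentially small error, which we suppress.

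Let $\chi$ be the law of an $N(0,d)$ variable rounded to the nearest integer. An *LWE sample* with secret $\mathbf w\in\mathbb Z^d$ and modulus $Q$ is a pair $(\mathbf u,v)$, where $\mathbf u$ is uniform on $\{0,\dots,Q-1\}^d$ and

$$v=\langle\mathbf u,\mathbf w\rangle+e\pmod Q,$$

with an independent error $e\sim\chi$.

**Assumption 4.1 (LWE).** Let $K\ge2$ be any fixed integer, let $Q$ be the least prime above $d^K$, and let $\mathbf w\sim\chi^d$. No randomized polynomial-time algorithm, given independent LWE samples, finds $\mathbf w$ with probability at least $d^{-3}$ for all large $d$.

This is the standard LWE assumption with polynomial modulus and short secret. By [25,26], its failure would give a polynomial-time quantum algorithm that approximates the shortest independent vectors problem within a polynomial factor on every lattice.

### 4.1. The models

Let $d\ge2$ and $\mathbf z\sim N(0,I_d)$. The regressor $\mathbf a$ consists of the orthonormal polynomials

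$$1,\qquad(z_i^2-1)/\sqrt2\quad(1\le i\le d),\qquad z_iz_j\quad(1\le i<j\le d).$$

Thus $n=1+d(d+1)/2$. By (2.1), Assumption 2.2 holds for every $\delta$, with $\zeta$ of order $\delta^2$. We identify $\mathbf x\in\mathbb R^n$ with a pair $(x_0,H)$, where $H$ is a symmetric matrix, so that

$$\mathbf a^\top\mathbf x=x_0+(\mathbf z^\top H\mathbf z-\operatorname{tr}H)/\sqrt2,\qquad\|\mathbf x\|^2=x_0^2+\|H\|_F^2 .$$

Consider the periodic parabola

$$\Pi(\phi)=1-12\operatorname{dist}(\phi,\mathbb Z)^2 .$$

It is $12$-Lipschitz, takes values in $[-2,1]$ and has mean zero over a period. Fix

$$0<\kappa\le\min\{\tau,(1-\tau)/31\}. \tag{4.1}$$

Let $\mathcal B_\phi$ be the law of a response that

- equals $0$ with probability $\tau-\kappa(10\Pi(\phi)-9)$,
- is uniform on $(0,2)$ with probability $2\kappa$,
- is uniform on $(2,3)$ with the remaining probability.

Condition (4.1) makes these three probabilities nonnegative.

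For $\mathbf w\in\mathbb Z^d$ with $0<\|\mathbf w\|\le2d$, define the model $\mathcal P_{\mathbf w}$ as follows. Draw $\mathbf z\sim N(0,I_d)$ and an independent $\mu$ uniform on $[d,2d]$. Then draw $b\sim\mathcal B_{\mu\langle\mathbf w,\mathbf z\rangle}$ and reveal $(\mathbf a,b)$.

**Lemma 4.2.** The model $\mathcal P_{\mathbf w}$ has the form (1.3) with

$$t=\mathbf a^\top\mathbf x^*=1-\Lambda\langle\mathbf w,\mathbf z\rangle^2,\qquad\Lambda=280d^2,$$

and has the following properties:

(i) $\mathbb P(\varepsilon\le y\mid\mathbf a)=\tau+\kappa y$ for $|y|\le1$. In particular, Assumption 2.1 holds with $\sigma=1$.

(ii) $\tau+8\kappa\le c\le\tau+10\kappa$.

(iii) $\Lambda\le\|\mathbf x^*\|\le\sqrt3\,\Lambda\|\mathbf w\|^2\le R:=2000d^4$, and $\mathbb P(t\ge1/2)\ge\beta:=1/(64d^2)$.

*Proof.* (i) Put $Y=d\,|\langle\mathbf w,\mathbf z\rangle|$, so that $t=1-280Y^2$. Let $\Gamma$ be the $1$-periodic antiderivative of $\Pi$ given by $\Gamma(\phi)=\phi-4\phi^3$ on $[-1/2,1/2]$. It satisfies $|\Gamma|\le1/(3\sqrt3)<1/5$. For $Y>0$,

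$$F:=\mathbb E\big[\Pi(\mu\langle\mathbf w,\mathbf z\rangle)\mid\mathbf z\big]=\frac{\Gamma(2Y)-\Gamma(Y)}{Y}.$$

There are three ranges of $Y$.

- If $Y\le1/4$, then $F=1-28Y^2$, so $10F-9=t$.
- If $1/4\le Y\le1/2$, then $\Gamma(2Y)\le0\le\Gamma(Y)$, so $F\le0$.
- If $Y\ge1/2$, then $F\le4/5$.

Since $t<-1$ whenever $Y\ge1/4$, the function $h=\kappa(10F-9)$ satisfies

$$h=\kappa t\quad\text{if }t\ge-1,\qquad h\le-\kappa\quad\text{if }t<-1. \tag{4.2}$$

Given $\mathbf z$, the response has mass $\tau-h$ at zero and density $\kappa$ on $(0,2)$. We define a latent response $b^*$ with $b=\max\{b^*,0\}$ by distributing the mass $\tau-h$ over $(-\infty,0]$. First put mass $\tau-\kappa$ at $t-2$.

If $-1\le t\le1$, put density $\kappa$ on $[t-1,0]$. By (4.2), this uses exactly the remaining mass. If $t<-1$, put density $\kappa$ on $[t-1,t+1]$ and put the remaining mass $-h-\kappa\ge0$ at zero. In both cases, $\varepsilon=b^*-t$ satisfies (i).

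(ii) If $Z\sim N(0,\varsigma^2)$ with $\varsigma\ge d$, Poisson summation shows that $Z\bmod1$ has density

$$1+2\sum_{k\ge1}e^{-2\pi^2\varsigma^2k^2}\cos(2\pi k\phi)\in\big[1-e^{-d^2},\,1+e^{-d^2}\big]. \tag{4.3}$$

Apply this conditionally on $\mu$ to $Z=\mu\langle\mathbf w,\mathbf z\rangle$. It gives $|\mathbb EF|\le2e^{-d^2}\le1/10$. Since $c=\tau+9\kappa-10\kappa\,\mathbb EF$, (ii) follows.

(iii) The parameter is $\mathbf x^*=(1-\Lambda\|\mathbf w\|^2,\,-\sqrt2\Lambda\mathbf w\mathbf w^\top)$, which gives the norm bounds. Finally, $\|\mathbf w\|\le2d$ implies

$$\mathbb P(t\ge1/2)\ge\mathbb P\big(|z_1|\le1/(48d^2)\big)\ge1/(64d^2).\qquad\square$$

We next check that these models present no statistical obstruction.

**Lemma 4.3.** There is a sample size $m$, polynomial in $d$ and $1/\kappa$, with the following property. Under every $\mathcal P_{\mathbf w}$, with probability at least $2/3$, each global minimizer of (1.2) over $\|\mathbf x\|\le R$ is within $1/2$ of $\mathbf x^*$.

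*Proof.* By (2.1), choose $\zeta\le1$ of order $\beta^2$ such that $\mathbb P(|\mathbf a^\top\mathbf v|<\zeta)\le\beta/2$ for all unit $\mathbf v$. Writing $y_+=\max\{y,0\}$, we have

$$\mathbb E[f(\mathbf x)-f(\mathbf x^*)]=\mathbb E\int_{t_+}^{u_+}\big(\mathbb P(b\le v\mid\mathbf a)-\tau\big)\,dv .$$

The oriented inner integral is nonnegative by (2.2).

Suppose that $\|\mathbf x-\mathbf x^*\|\ge1/2$. With probability at least $\beta/2$, both $t\ge1/2$ and $|u-t|\ge\zeta/2$ hold. On this event $|u_+-t|\ge\zeta/2$, so the integral is at least $\kappa\zeta^2/8$. Hence

$$\mathbb E[f(\mathbf x)-f(\mathbf x^*)]\ge\kappa\beta\zeta^2/16 .$$

Each term of (1.2) is $1$-Lipschitz in its fitted value, and $\mathbb E\|\mathbf a\|^2=n$. Symmetrization and the contraction inequality [27] give

$$\mathbb E\sup_{\|\mathbf x\|\le R}\big|f(\mathbf x)-f(\mathbf x^*)-\mathbb E[f(\mathbf x)-f(\mathbf x^*)]\big|\le8R\sqrt{n/m}.$$

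Take $m\ge n\,(384R/(\kappa\beta\zeta^2))^2$. By Markov's inequality, the supremum is below $\kappa\beta\zeta^2/16$ with probability at least $2/3$. In that event, $f(\mathbf x)>f(\mathbf x^*)$ for every feasible $\mathbf x$ with $\|\mathbf x-\mathbf x^*\|\ge1/2$. □

### 4.2. The reduction

**Lemma 4.4.** Let $\mathbf w\in\mathbb Z^d$ with $0<\|\mathbf w\|\le2d$. There is a polynomial-time procedure, not depending on $\mathbf w$, that turns one LWE sample with secret $\mathbf w$ into an observation whose law is within total variation distance

$$de^{-d^2}+16d^{3/2}/Q$$

of $\mathcal P_{\mathbf w}$.

*Proof.* Given $(\mathbf u,v)$, draw $\mu$ uniform on $[d,2d]$ and $\mathbf U$ uniform on $[0,1)^d$. Set $\boldsymbol\xi=(\mathbf u+\mathbf U)/Q$. Draw $\mathbf z$ from the conditional law of $N(0,I_d)$ given $\mu\mathbf z\equiv\boldsymbol\xi\pmod1$. Its coordinates are independent one-dimensional discrete Gaussians. Output $\mathbf a(\mathbf z)$ and a response drawn from $\mathcal B_{v/Q}$.

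Since $\mathbf w$ has integer entries,

$$\frac vQ-\mu\langle\mathbf w,\mathbf z\rangle\equiv\frac{e-\langle\mathbf w,\mathbf U\rangle}{Q}\pmod1 .$$

The laws $\mathcal B_\phi$ and $\mathcal B_{\phi'}$ differ in total variation by at most $120\kappa\operatorname{dist}(\phi-\phi',\mathbb Z)$. We have $\mathbb E|e|\le2\sqrt d$, $\|\mathbf w\|_1\le2d^{3/2}$ and $\kappa\le1/31$. So replacing $\mathcal B_{v/Q}$ by $\mathcal B_{\mu\langle\mathbf w,\mathbf z\rangle}$ changes the output law by at most

$$120\kappa\,(\mathbb E|e|+\|\mathbf w\|_1)/Q\le16d^{3/2}/Q .$$

After this replacement, the output depends on the sample only through $\boldsymbol\xi$, which is uniform on $[0,1)^d$ and independent of $\mu$. Now replace the law of $\boldsymbol\xi$ by the law of $N(0,\mu^2I_d)\bmod1$. By (4.3), this costs at most $de^{-d^2}$. It makes $\mathbf z$ standard Gaussian and independent of $\mu$, so the resulting law is $\mathcal P_{\mathbf w}$. □

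**Theorem 4.5.** Let $\kappa=\kappa(d)$ be a rational number that satisfies (4.1), is computable in time polynomial in $d$, and is at least inverse polynomial in $d$. The models $\mathcal P_{\mathbf w}$ satisfy Assumptions 2.1 and 2.2 and have $\tau<c\le\tau+10\kappa$. Consider the task of finding, under every $\mathcal P_{\mathbf w}$ and with probability at least $2/3$, a point $\hat{\mathbf x}$ with

$$\|\hat{\mathbf x}-\mathbf x^*\|\le\|\mathbf x^*\|/20. \tag{4.4}$$

(i) Powell's estimator, the global minimizer of (1.2) over $\|\mathbf x\|\le R$, performs this task with polynomially many observations.

(ii) Under Assumption 4.1, no randomized polynomial-time algorithm performs it for all large $d$.

*Proof.* The properties of the models follow from (2.1) and Lemma 4.2. Part (i) follows from Lemma 4.3, since $\|\mathbf x^*\|\ge\Lambda\ge10$.

For (ii), suppose that such an algorithm exists and uses at most $d^{K_0}$ observations, where $K_0$ is an integer. Take $K=K_0+2$ in Assumption 4.1. By Lemma 4.4, for large $d$ and any integer secret with $0<\|\mathbf w\|\le2d$, we obtain (4.4) from LWE samples with probability at least $1/2$.

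We show that (4.4) lets us halve the length of the secret. Write $\hat{\mathbf x}=(\hat x_0,\hat H)$ and $Z=-\hat H/(\sqrt2\Lambda)$. By Lemma 4.2(iii),

$$\|Z-\mathbf w\mathbf w^\top\|_F\le\frac{\sqrt{3/2}}{20}\|\mathbf w\|^2\le\frac{\|\mathbf w\|^2}{16}.$$

Let $\mathbf v$ minimize $\|Z-\mathbf v\mathbf v^\top\|_F$. It is obtained from the top eigenpair of $Z$, and it satisfies $\|\mathbf v\mathbf v^\top-\mathbf w\mathbf w^\top\|_F\le\|\mathbf w\|^2/8$. Give $\mathbf v$ a random sign. With probability at least $1/2$ we have $\langle\mathbf v,\mathbf w\rangle\ge0$, and then

$$\|\mathbf v\mathbf v^\top-\mathbf w\mathbf w^\top\|_F^2\ge\tfrac12\|\mathbf v-\mathbf w\|^2\|\mathbf v+\mathbf w\|^2\ge\tfrac12\|\mathbf v-\mathbf w\|^2\|\mathbf w\|^2 .$$

Thus $\|\mathbf v-\mathbf w\|<\|\mathbf w\|/5$. Let $\hat{\mathbf w}$ be an integer vector nearest to $\mathbf v$. Since $\mathbf w$ is also an integer vector,

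$$\|\mathbf w-\hat{\mathbf w}\|\le2\|\mathbf v-\mathbf w\|<\|\mathbf w\|/2 .$$

Subtracting $\langle\mathbf u,\hat{\mathbf w}\rangle$ from the second component of new LWE samples gives LWE samples with secret $\mathbf w-\hat{\mathbf w}$. So one round halves the length of a nonzero secret with probability at least $1/4$.

If initially $\|\mathbf w\|\le2d$, the secret becomes zero after at most $L=\lfloor\log_2(2d)\rfloor+1$ successful rounds. At that moment, the sum of the subtracted vectors is the original secret. We perform $L$ rounds and output one of the $L+1$ partial sums at random.

For $\mathbf w\sim\chi^d$ we have $\mathbb E\|\mathbf w\|^2\le2d^2$, so $\|\mathbf w\|\le2d$ with probability at least $1/2$. The overall success probability is therefore at least

$$\frac{4^{-L}}{2(L+1)}\ge\frac1{32d^2(L+1)}\ge d^{-3}$$

for large $d$. This contradicts Assumption 4.1. □

The following example shows that the difficulty is not caused by the regressors, the signal or the size of $\kappa$ alone.

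**Example 4.6.** Take $\kappa=\min\{\tau\beta/10,(1-\tau)/31\}$. Keep the regressors and the signal of $\mathcal P_{\mathbf w}$, and change only the noise. On $\{t\ge1/2\}$, let $\varepsilon=0$. Elsewhere, give $\varepsilon$ mass $\tau-\kappa$ at $-2$, density $\kappa$ on $[-1,1]$, and mass $1-\tau-\kappa$ at $2+|t|$.

Assumption 2.1 holds with the same $\kappa$ and $\sigma=1$, but now

$$c\le(1-\beta)(\tau+\kappa)\le\tau-9\kappa .$$

Theorem 3.3 applies with $s=B^2=n$, $\delta=9\kappa$ and $\zeta$ of order $\kappa^2$. It attains (4.4) in polynomial time. Here $\kappa$ is of order $1/n$. Table 1 compares the two families.

**Table 1.** Two families with the same regressors, signals and constants $\kappa,\sigma$.

| Models | Censoring fraction | Polynomial sample size | Polynomial time |
|---|---|---|---|
| Example 4.6 | $c\le\tau-9\kappa$ | yes | yes |
| $\mathcal P_{\mathbf w}$ | $\tau<c\le\tau+10\kappa$ | yes | no, under Assumption 4.1 |

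**Remark 4.7.** Under Assumption 4.1, the small-ball condition in Assumption 2.2 cannot simply be dropped. Add a dummy coordinate to the regressor. With probability $1/2$, output an observation from $\mathcal P_{\mathbf w}$ with the dummy equal to $0$. Otherwise, output $b=1$ with the dummy equal to $1$ and all other regressors equal to $0$. For small $\kappa$, the censoring fraction is close to $\tau/2$. The reduction still applies, since the enlarged parameter also has norm at most $\sqrt3\Lambda\|\mathbf w\|^2$.

## 5. Conclusions

We have studied when the signal in composite sparse censored regression can be recovered efficiently. If the censoring fraction is below the quantile level, the gradient of the loss and one reweighted direction together lead to the true signal from every point. Under Assumptions 2.1 and 2.2, this gives a one-pass polynomial-time algorithm for any transformation of full column rank. If the censoring fraction may lie slightly above the quantile level, there are statistically solvable models on which efficient recovery would break LWE. For the censored $\ell_1$ loss, the threshold is one half.

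The hardness result concerns the worst model in a class, and Remark 3.5 describes heavily censored models that remain tractable. We have not treated the boundary case $c=\tau$. In our hard models the region $\{\mathbf a^\top\mathbf x^*>0\}$ has inverse polynomial probability, and we leave open whether it can have constant probability under the same assumption.
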